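# A spurious impulse in convolutional dictionary learning from low-rate counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Tolooshams et al. (2020) learn convolutional filters from binomial and Poisson counts with an unrolled auto-encoder. We determine what their objectives learn when spikes are scarce. Our setting has one unit-norm filter of length $K\to\infty$, non-negative codes, an encoder run to convergence, infinitely many examples, and a low rate that varies smoothly on the scale of the filter. With order $\sqrt K$ spikes per filter length, the noise acts by subtracting the filter's largest tap from the sparsity penalty $\lambda$. We prove 1) that, with or without the $\ell_1$ term in the training loss, a filter that is optimal in a fixed neighborhood and gains a non-vanishing log-likelihood per spike contains an impulse of height at least $\min(\lambda,1/\lambda)$; 2) that, for separated excitatory events of equal amplitude and an explicit range of $\lambda$, the $\ell_1$ objective returns an impulse of height exactly $1/\lambda$ plus an explicit smooth filter; and 3) that, for such events, no bounded penalty makes this objective consistent with $O(\sqrt K)$ spikes per filter length, whereas $\omega(\sqrt K)$ spikes suffice, and $\omega(\log K)$ suffice once the taps are capped.

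## 1 Introduction

Convolutional dictionary learning explains a signal by a few shifted copies of short filters. Tolooshams et al. (2020) extended it to counts. They formulated exponential convolutional dictionary learning (ECDL), an $\ell_1$-penalized likelihood problem, and unrolled it into an auto-encoder (DCEA) that they applied to neural spike trains. Their recovery theorem concerns a dense dictionary, one encoder layer and infinitely many trials. They argue informally, and show by simulation, that the number of trials must be large, but they do not determine how it should scale.

In the signal processing literature, the $\ell_1$ objective is known to have a local minimum near an incoherent dictionary under bounded noise (Gribonval et al., 2015). Blind deconvolution can collapse to an impulse, even without noise, when the filter is normalized in $\ell_1$ (Levin et al., 2009; Benichoux et al., 2013). Normalizing in $\ell_2$ is an established remedy (Zhang et al., 2017; Kuo et al., 2020).

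In the deep learning literature, recovery has been proved for shallow (Nguyen et al., 2019) and unrolled (Tolooshams & Ba, 2022) auto-encoders with dense dictionaries and linear observations. The latter work shows that removing the $\ell_1$ term from the training loss reduces bias. A later method for spike data offers a smoothness penalty on the filters (Tolooshams et al., 2025).

A third line of work limits what any estimator can learn (Jung et al., 2016; Balanov et al., 2026; Cui & Xu, 2026). It does not identify the filter that a given objective selects. We study this question for low-rate counts and obtain the following results, in the setting of Section 2.

**An exact description of the noise** With order $\sqrt K$ spikes per filter length, sparse coding of the counts has asymptotically the same value as sparse coding of their mean with a smaller penalty (Proposition 3.1).

**An impulse that survives $\ell_2$ normalization** Both the ECDL objective and the auto-encoder loss reward an isolated tap that the true filter does not have (Theorem 4.1). For separated excitatory events of equal amplitude, we compute the ECDL optimum and show that no bounded penalty rescues either objective (Theorems 4.2 and 4.3).

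**The threshold, and a way past it** For such events, the consistency threshold of ECDL is $\sqrt K$ spikes per filter length. A cap on the taps lowers the requirement to $\omega(\log K)$, so the failure comes from the objective and not from a lack of information (Theorem 4.5).

The effect is an incidental-parameter bias in the sense of Neyman & Scott (1948). It is related to template-alignment bias (Balanov et al., 2024) and to the atom at lag zero in the covariance of a point process (Bartlett, 1963).

## 2 Problem Formulation

**Count distributions** An example has $N=LK$ bins, indexed cyclically, where $L\ge2$ is a fixed integer. At baseline, a bin is Poisson with known mean $\mu$, or binomial with $M\ge1$ trials and mean $\mu$. Thus $K\mu$ is the baseline number of spikes per filter length, summed over trials. We let $K\to\infty$ with $\mu\to0$ and $K\mu\ge1$. The number $M$ may depend on $K$.

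Given a random vector $\theta^*\in\mathbb R^N$, the counts $y_i$ are independent. The law of $y_i$ has density $\exp(y_i\theta_i^*-B(\theta_i^*))$ relative to the baseline law, where, respectively,

$$B(z)=\mu(e^z-1)\qquad\text{or}\qquad B(z)=M\log\Big(1+\frac\mu M(e^z-1)\Big).$$

We write $m_i=B'(\theta^*_i)$ for the conditional mean. The *critical regime* is $\mu\sqrt K\to r\in(0,\infty)$.

**Convolutional generative model** A filter is a vector supported on $\{0,\dots,K-1\}$. Let $T_s$ denote the cyclic shift by $s$, so that $w*x=\sum_sx_sT_sw$, and let $e_j$ be the impulse at tap $j$. We use two assumptions.

- **(A1)** For a fixed $\Lambda$, almost surely $|\theta_i^*|\le\Lambda$ and $|\theta^*_{i+1}-\theta_i^*|\le\Lambda/K$ for all $i$.
- **(A2)** A fixed Lipschitz profile $a:[0,1]\to[0,\infty)$ is nonzero and vanishes at $0$ and $1$. Put $\mathbf a=(a(j/K))_{0\le j<K}$. Then $\theta^*=\sum_sT_s\mathbf a$, summed over a nonempty random set of onsets with cyclic gaps at least $2K$. The true filter is $h=\mathbf a/\|\mathbf a\|_2$.

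Assumption (A1) allows overlapping events with random amplitudes, and (A2) implies it. Norms and angles of profiles are taken in $L^2[0,1]$.

**Error measure** For unit filters, set

$$\operatorname{cor}(w,h)=\max\{0,\max_s\langle w,T_sh\rangle\},\qquad \operatorname{err}(w,h)=\sqrt{1-\operatorname{cor}(w,h)^2}.$$

This is the measure of Tolooshams et al. (2020) after the best shift. The sign matters here because the codes are non-negative.

## 3 The auto-encoder at convergence

**Encoder** The log-likelihood of $\theta$ relative to baseline is $F_y(\theta)=\langle y,\theta\rangle-\sum_iB(\theta_i)$. For $\lambda>0$, a ReLU encoder that solves its sparse coding problem attains

$$G_y(w,\lambda)=\max_{x\ge0}\ F_y(w*x)-\lambda\|x\|_1 .$$

By strict concavity, all optimal codes give the same $w*x$. They therefore have the same $\ell_1$ norm, which we call $X_y(w,\lambda)$. Replacing $y$ by $m$ defines the noiseless quantities $F_m$, $G_m$ and $X_m$. Our $\lambda$ is in units of counts, so it is $M$ times the penalty of an implementation that averages over trials.

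**Decoder & training** With infinitely many examples, the two training procedures maximize, over unit filters, the gains

$$\mathcal G^{\rm ECDL}(w)=E\,G_y(w,\lambda),\qquad \mathcal G^{\rm AE}(w)=E\,[G_y(w,\lambda)+\lambda X_y(w,\lambda)].$$

Up to sign and a constant, the first is objective (2) of Tolooshams et al. (2020). The second is their auto-encoder loss, which scores the decoder output by its likelihood alone.

**Effect of the noise** Let $t(w)=\max_{0\le j<K}w_j$ be the largest tap.

**Proposition 3.1.** *Assume (A1) and the critical regime, and fix $\gamma>0$. Uniformly over $\theta^*$, $\|w\|_2\le1$ and $\lambda\ge t(w)+\gamma$,*

$$E[G_y(w,\lambda)\mid\theta^*]=G_m\big(w,\lambda-t(w)\big)+o(\sqrt K).$$

The mechanism is simple. The encoder splits an event into many slightly shifted copies of the filter and puts the largest tap of each copy on an observed spike. The smooth part of the reconstruction hardly changes, but each unit of code earns $t(w)$ extra nats. Gaussian fluctuations of the same variance offer no such reward, since their correlation with all shifts of a unit filter is $O(\sqrt{\mu\log K})=o(1)$ with high probability.

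A tap of height $t$ leaves norm $\sqrt{1-t^2}$ for the rest of the filter. One unit of smooth amplitude then costs

$$\psi(t)=\frac{\lambda-t}{\sqrt{1-t^2}},\qquad \psi'(t)=\frac{\lambda t-1}{(1-t^2)^{3/2}}. \tag{1}$$

For $\lambda>1$, this cost is smallest at $t=1/\lambda$, where it equals $\sqrt{\lambda^2-1}$.

## 4 Theory for the learned filter

All proofs are in the **Appendix**.

### 4.1 Both objectives create an impulse

Call a unit filter *$q$-optimal* if no unit filter within distance $q$ has a larger gain.

**Theorem 4.1.** *Assume (A1) and the critical regime. Let $\lambda_K\to\lambda\in(0,\infty)$, fix $q>0$, and let $\mathcal G$ be either gain. If $w_K$ is $q$-optimal and $\liminf\mathcal G(w_K)/\sqrt K>0$, then*

$$\liminf_K t(w_K)\ge\min(\lambda,1/\lambda).$$

*The same lower bound holds for $\liminf\operatorname{err}(w_K,h)$, for any unit filters $h$ with $\|h\|_\infty\to0$.*

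The condition on the gain says that the filter explains a positive number of nats per spike. Since $q$ is arbitrary, the theorem also excludes such optima close to a smooth true filter.

### 4.2 The exact optimum

Under (A2), define

$$A=r\|e^a-1\|,\qquad\lambda_*=\sqrt{1+A^2}.$$

The number $A$ is the limiting Euclidean norm of the extra counts that one event evokes on average. A single spike has norm one.

For $\nu>0$, let $b_\nu$ be the profile that solves

$$e^{b_\nu}+\nu b_\nu=e^a$$

pointwise, and let $v_\nu$ be the unit filter that samples it. We have $0\le b_\nu\le a$, and $b_\nu\to a$ as $\nu\to0$. The quantity $r\nu\|b_\nu\|=r\|e^a-e^{b_\nu}\|$ increases continuously from $0$ to $A$.

**Theorem 4.2.** *Assume (A2) and the critical regime. Let $\lambda_K\to\lambda$, and let $w_K$ maximize $\mathcal G^{\rm ECDL}$.*

*(a) If $0<\lambda\le1$, then $t(w_K)\to1$: the filter becomes a pure impulse.*

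*(b) If $1<\lambda<\lambda_*$, choose $\nu$ with $r\nu\|b_\nu\|=\sqrt{\lambda^2-1}$. Then, for some taps $j_K$ and shifts $s_K$,*

$$\Big\|w_K-\frac1\lambda e_{j_K}-\sqrt{1-\frac1{\lambda^2}}\;T_{s_K}v_\nu\Big\|_2\to0,$$

*and*

$$\operatorname{err}(w_K,h)^2\to\lambda^{-2}+(1-\lambda^{-2})\sin^2\angle(a,b_\nu). \tag{2}$$

Raising $\lambda$ thus shrinks the impulse at the price of distorting the smooth part. Leaving this range does not help, and neither does switching to the auto-encoder loss.

**Theorem 4.3.** *Assume (A2) and the critical regime. Let $0<\lambda_K\to\lambda\in[0,\infty)$, and let $w_K$ maximize either gain. Then*

$$\liminf_K\operatorname{err}(w_K,h)\ge\begin{cases}1/\lambda>(1+A^2)^{-1/2}&\text{if }1\le\lambda<\lambda_*,\\ c_a&\text{otherwise,}\end{cases}$$

*where $c_a>0$ depends only on the profile $a$.*

**Corollary 4.4.** *Under (A2), let $\varepsilon(r)$ be the infimum of $\liminf_K\operatorname{err}(w_K,h)$ over bounded positive penalties and ECDL maximizers, in the critical regime with constant $r$. Then*

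$$\varepsilon(r)^2\sim\frac{2\kappa}r\quad(r\to\infty),\qquad\kappa=\frac{\|P^\perp(ae^{-a})\|}{\|a\|^2}>0,$$

*where $P^\perp$ projects onto the orthogonal complement of $a$.*

In this order of limits, error $\varepsilon$ costs about $2\kappa\sqrt K/\varepsilon^2$ spikes per filter length in each example.

### 4.3 The number of spikes that ECDL needs

**Theorem 4.5.** *Assume (A2), and let $w_K$ maximize $\mathcal G^{\rm ECDL}$.*

*(a) If $K\mu=O(\sqrt K)$, then $\liminf\operatorname{err}(w_K,h)>0$ for every bounded sequence $\lambda_K>0$.*

*(b) If $K\mu/\sqrt K\to\infty$, then some sequence $\lambda_K$ gives $\operatorname{err}(w_K,h)\to0$.*

*(c) Fix $D>\|a\|_\infty/\|a\|$ and maximize only over unit filters with $\|w\|_\infty\le D/\sqrt K$. If $K\mu/\log K\to\infty$, then some sequence $\lambda_K$ gives $\operatorname{err}(w_K,h)\to0$.*

The penalties left out of (a) switch the encoder off. If $\lambda_K\to\infty$ in that regime, any given filter produces the zero code except with probability $K^{-\omega(1)}$, by (F4) below.

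## 5 Conclusion

For the smooth, low-rate events of (A2), recovery by ECDL cannot be extended to $O(\sqrt K)$ spikes per filter length by any bounded penalty. In the critical regime, the auto-encoder loss fails as well. The cause is an impulse that lets the code fit individual spikes, and capping the taps removes it from the ECDL solution.

These results do not contradict the dense, infinite-trial theorem of Tolooshams et al. (2020). They are asymptotic, and we draw no conclusion about that paper's recordings. We have not treated finite depth, several filters, signed codes, or local optima whose neighborhoods shrink with $K$. Our positive results concern the ECDL objective only.

# Appendix

## A Definitions and elementary facts

Throughout, $K$ is large, (A1) holds, and filters have norm at most one. Constants $c,C>0$ and error terms may depend on fixed parameters, but not on $w$, $\theta^*$ or $M$. Estimates conditional on $\theta^*$ can therefore be averaged. *Negligible* means $K^{-\omega(1)}$, and a bin is *occupied* if $y_i\ge1$. We often use $\|w*x\|_p\le\|w\|_p\|x\|_1$.

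**(F1)** The function $B$ is strictly convex, and $\mu z\le B(z)\le\mu(e^z-1)$. For bounded $z$,

$$B(z)=\mu(e^z-1)+O(\mu^2),\qquad B'(z)=\mu e^z+O(\mu^2),\qquad B''(z)=O(\mu).$$

Put $\tilde B=B+2\mu$. Then $0<B'\le\tilde B$; in the binomial case, use $\log(1+u)\ge u/(1+u)$. Hence $\tilde B(z+\delta)\le e^{|\delta|}\tilde B(z)$.

**(F2)** In both families,

$$\log Ee^{\alpha(y_i-m_i)}\le m_i(e^\alpha-1-\alpha)\le m_i\alpha^2e^{|\alpha|}.$$

Also $P(y_i=n)\ge(m_i/n)^n(1-m_i)$ for every possible count $n$, with the first factor read as $1$ at $n=0$. A sum $Y$ of independent counts satisfies $E[Y(Y-1)\cdots(Y-k)]\le(EY)^{k+1}$.

**(F3)** Probabilities are at most one, so (F2) at baseline gives, for every $z$,

$$y_iz-B(z)\le U_i:=y_i\log(y_i/\mu)+2\mu .$$

Thus $0\le G_y\le G_y+\lambda X_y\le U:=\sum_iU_i$. Since $EU^2\le K^C$, negligible events contribute negligibly to either gain. In the critical regime, (F2) gives $\|y\|_1\le C\sqrt K$ outside a negligible event. Every event $\mathcal A$ then satisfies

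$$E[U1_{\mathcal A}]\le C\sqrt K\log K\;P(\mathcal A)+K^{-\omega(1)}.$$

**(F4)** If $\|u\|_2\le1$ and $\epsilon\ge\max(\|u\|_\infty,\mu^{1/5})$, then

$$P\big(\max_s|\langle T_su,y-m\rangle|>z\big)\le CN\mu^{z/(2\epsilon)}.$$

To see this, use Chernoff's bound with parameter $\log(1/\mu)/(2\epsilon)$. By (F2), the log moment generating function is at most $C\mu^{1/10}\log^2(1/\mu)\le C$.

In particular, suppose $\mu\le K^{-1/4}$ and $\|u\|_\infty\to0$. Taking the smallest allowed $\epsilon$ and $z=\sqrt\epsilon$ shows that the maximum is $o(1)$ outside a negligible event.

**(F5)** By (A1) and (F1), $c\mu\le m_i\le C\mu$ and $|m_{i+1}-m_i|\le C\mu/K$. Moreover, $F_m(\theta)\le F_m(\theta^*)\le CK\mu$ and $F_m(\theta)\le\langle m-\mu\mathbf 1,\theta\rangle$. Consequently,

$$\ell X_m(w,\ell)\le CK\mu,\qquad G_m(w,\ell)\le C\mu\sqrt K\,X_m(w,\ell).$$

**(F6)** For data $z\in\{y,m\}$ and $\ell,\ell',\rho>0$, reusing or rescaling a code gives

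$$G_z(w,\ell')\ge G_z(w,\ell)+(\ell-\ell')X_z(w,\ell),\qquad G_z(\rho w,\ell)=G_z(w,\ell/\rho).$$

## B Effect of the noise

In this section we work in the critical regime and condition on $\theta^*$. Let $\eta=(\log K)^{-1/2}$, and let $\phi$ be the uniform probability vector on $\{0,\dots,\lceil\eta K\rceil-1\}$.

**Lemma B.1.** *Suppose $\|\theta'\|_2\le C\sqrt K$, $F_m(\theta')\ge-C\sqrt K$ and $\|\theta-\theta'\|_1\le CK^{3/4}$. Then*

$$F_m(\phi*\theta)\ge F_m(\theta')-o(\sqrt K),\qquad\sum_i\tilde B((\phi*\theta)_i)=O(\sqrt K).$$

*Proof.* We have $\sum_i\tilde B(\theta_i')=\langle m,\theta'\rangle-F_m(\theta')+2N\mu=O(\sqrt K)$. By Jensen's inequality, replacing $\theta'$ by $\phi*\theta'$ does not increase this sum. By (F5), it changes $\langle m,\theta'\rangle$ by at most $C\eta\mu\sqrt N\|\theta'\|_2=o(\sqrt K)$.

Next, $\delta:=\|\phi*(\theta-\theta')\|_\infty\le CK^{3/4}/(\eta K)\to0$. Passing from $\phi*\theta'$ to $\phi*\theta$ changes the linear term by at most $\delta\|m\|_1$. It multiplies each $\tilde B$ term by at most $e^\delta$. ∎

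If $w$ and $w'$ differ in one tap and $\ell\ge\gamma$, it follows that

$$G_m(w,\ell)=G_m(w',\ell)+o(\sqrt K). \tag{3}$$

Indeed, an optimal code $x$ for $w'$ has $\|x\|_1=O(\sqrt K)$. Apply the lemma to $\theta'=w'*x$ and $\theta=w*x$, and use the code $\phi*x$ for $w$. Then exchange the filters.

For a fixed integer $k\ge1$, let $\sigma_k(w)$ be the maximum of $\langle w,n\rangle$ over possible count vectors $n$ with $\|n\|_1\le k$. Since $t(w)\ge-K^{-1/2}$, we have $\sigma_1(w)\le t(w)+K^{-1/2}$.

**Lemma B.2.** *There are a random set $I$ of occupied bins and an event $\mathcal E$ such that*

$$E\sum_{i\in I}y_i\le K^{(1-k)/2}(\log K)^C,\qquad P(\mathcal E^c)\le K^{(1-k)/2-1/17}.$$

*On $\mathcal E$, we have $\sum_{i\in I}y_i\le K^{1/16}$ and*

$$\max_s\langle T_sw,(y-m)1_{I^c}\rangle\le\sigma_k(w)+o(1).$$

*Proof.* Call a tap large if $|w_j|>1/\log K$. There are at most $\log^2K$ large taps. Let $Y_s$ count the spikes under the large taps of $T_sw$. Let $I$ consist of the occupied bins under these taps, over all $s$ with $Y_s>k$. Then

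$$E\sum_{i\in I}y_i\le\sum_sE[Y_s(Y_s-1)\cdots(Y_s-k)]\le N(C\mu\log^2K)^{k+1}.$$

After $I$ is deleted, the large taps cover at most $k$ spikes at any shift. They therefore contribute at most $\sigma_k(w)+C\mu\log^2K$.

Let $w^-$ consist of the other taps, and set $u_j=|w^-_j|\,1\{|w_j^-|>K^{-1/8}\}$. Let $\mathcal E$ be the event that $\sum_Iy_i\le K^{1/16}$ and that all shifts of $w^-$ and $u$ have inner product at most $\eta$ in absolute value with $y-m$. Markov's inequality and (F4) give the bound on $P(\mathcal E^c)$.

The vector $u$ has at most $K^{1/4}$ nonzero entries, so $\langle T_su,m\rangle=o(1)$. On $\mathcal E$, we get

$$|\langle T_sw^-,(y-m)1_I\rangle|\le\langle T_su,y\rangle+K^{-1/8}K^{1/16}=o(1).$$

Hence the remaining taps contribute $o(1)$. ∎

**Proof of Proposition 3.1.** Put $t=t(w)$ and $\ell=\lambda-t\ge\gamma$.

*Upper bound.* Apply Lemma B.2 with $k=1$. Let $x$ be optimal for $y$, and put $\theta=w*x$ and $\theta'=\theta1_{I^c}$. On $\mathcal E$,

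$$\begin{aligned}0\le G_y(w,\lambda)&\le F_m(\theta')+\langle(y-m)1_{I^c},\theta\rangle+\sum_{i\in I}U_i-\lambda\|x\|_1\\&\le F_m(\theta')-(\ell-o(1))\|x\|_1+CK^{1/16}\log K.\end{aligned}$$

With (F5), this gives $\|x\|_1=O(\sqrt K)$ and $F_m(\theta')\ge-\sqrt K$. Also $\|\theta-\theta'\|_1\le|I|^{1/2}\|\theta\|_2\le CK^{3/4}$. Lemma B.1 now yields

$$G_y(w,\lambda)\le F_m(w*\phi*x)-\ell\|\phi*x\|_1+o(\sqrt K)\le G_m(w,\ell)+o(\sqrt K).$$

By (F3), the event $\mathcal E^c$ contributes $o(\sqrt K)$.

*Lower bound.* Let $x$ attain $G_m(w,\ell)$, and set $\bar x=\phi*x$ and $\bar\theta=w*\bar x$. By (F5), $\bar x_s\le C\mu/\eta$. Choose $j$ with $w_j=t$, and write $p_i=P(y_i\ge1)=m_i(1+O(\mu))$. We sparsify $\bar x$ at random, in the spirit of Maurey's empirical method, using the spikes themselves as the randomness:

$$\hat x_s=\bar x_s\,\frac{1\{y_{s+j}\ge1\}}{p_{s+j}}.$$

These entries are independent, with means $\bar x_s$. They are bounded by $C/\eta$ and have variances at most $C\mu/\eta^2$. Since $\hat x_s$ depends only on $y_{s+j}$,

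$$E\langle y,w*\hat x\rangle=\langle m,\bar\theta\rangle+t\sum_s\bar x_s\Big(\frac{m_{s+j}}{p_{s+j}}-m_{s+j}\Big)=\langle m,\bar\theta\rangle+(t+O(\mu))\|x\|_1.$$

The variable $\xi_i=(w*\hat x)_i-\bar\theta_i$ is a sum of independent centered terms bounded by $C/\eta$. Its variance is at most $C\mu/\eta^2$. Therefore

$$Ee^{\pm\xi_i}\le\exp(C\mu\eta^{-2}e^{C/\eta})=1+o(1).$$

As $e^{|\xi|}\le e^\xi+e^{-\xi}-1+|\xi|$, we obtain $Ee^{|\xi_i|}=1+o(1)$. By (F1) and Lemma B.1 with $\theta=\theta'=w*x$,

$$E\sum_iB((w*\hat x)_i)\le\sum_iB(\bar\theta_i)+o(\sqrt K).$$

Finally, $E\|\hat x\|_1=\|x\|_1$. Using $\hat x$ as a feasible code gives

$$EG_y(w,\lambda)\ge F_m(\bar\theta)-\ell\|x\|_1-o(\sqrt K)\ge G_m(w,\ell)-o(\sqrt K).\qquad∎$$

## C Proof of Theorem 4.1

Write $w=w_K$ and $t=t(w)=w_j$. Suppose that $t\to t_0<\min(\lambda,1/\lambda)$ along a subsequence; necessarily $t_0\ge0$. Fix $t'$ strictly between these two numbers, and define

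$$\rho=\sqrt{\frac{1-t'^2}{1-t^2}}<1,\qquad w'_j=t',\qquad w'_i=\rho w_i\quad(i\ne j).$$

Then $w'$ is a unit filter with largest tap $t'$. If $t'$ is close enough to $t_0$, then $\|w'-w\|_2\le q$ for large $K$.

Put $\ell=\lambda_K-t$, $\ell'=(\lambda_K-t')/\rho$ and $d=\ell-\ell'$. By (1), all three have positive limits. Let $g(u)=EG_m(w,u)$. Proposition 3.1, (3) and (F6) give, up to $o(\sqrt K)$,

$$\begin{aligned}EG_y(w,\lambda_K)&=g(\ell)=EG_y(w',\lambda_K+\rho d),\\ EG_y(w',\lambda_K)&=g(\ell')=EG_y(w,\lambda_K-d).\end{aligned}$$

Set $\Delta=g(\ell')-g(\ell)\ge0$. Applying (F6) to each filter,

$$d\,EX_y(w,\lambda_K)-o(\sqrt K)\le\Delta\le\rho d\,EX_y(w',\lambda_K)+o(\sqrt K). \tag{4}$$

So moving to $w'$ lowers $EX_y$ by at most $o(\sqrt K)$, and it raises both gains by at least $\Delta-o(\sqrt K)$. Optimality forces $\Delta=o(\sqrt K)$.

By (F5) and (F6), $\Delta\ge d\,EX_m(w,\ell)\ge c\,g(\ell)$. Together with the left side of (4), this shows that both gains of $w$ are $o(\sqrt K)$, a contradiction.

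The error bound follows from $|\langle w,T_sh\rangle|\le\|h\|_\infty+\sqrt{1-t^2}$. ∎

## D The exact optimum

Assume (A2) from now on. The next lemma does not need the critical regime. Fix $\nu>0$, and put $v=v_\nu$ and $\ell_\nu=\mu\sqrt K\,\nu\|b_\nu\|$.

**Lemma D.1.** *There is a number $\Gamma$ of order $K\mu$ with the following properties.*

*(i) If $\ell/\ell_\nu\to1$, then $EG_m(v,\ell)\ge\Gamma-o(K\mu)$.*

*(ii) If a unit filter satisfies $EG_m(w,\ell)\ge\Gamma-o(K\mu)$, then $\ell\le\ell_\nu(\operatorname{cor}(w,v)+o(1))$.*

*Proof.* Let $\theta^\circ$ carry the sampled profile $\mathbf b=(b_\nu(j/K))_j$ at each onset, and put $R=m-B'(\theta^\circ)$. The vector $R$ vanishes outside the events. On each event it equals $\mu\nu\mathbf b+O(\mu^2)$ entrywise, and hence $\ell_\nu v+o(\ell_\nu)$ in Euclidean norm. Define

$$\Gamma=E[F_m(\theta^\circ)-\langle R,\theta^\circ\rangle]=E\sum_i\big(\theta_i^\circ B'(\theta_i^\circ)-B(\theta_i^\circ)\big).$$

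This has order $K\mu$, because $ze^z-e^z+1>0$ for $z\ne0$. The code with amplitude $\|\mathbf b\|_2$ at each onset proves (i).

For (ii), concavity gives $F_m(\theta)\le F_m(\theta^\circ)+\langle R,\theta-\theta^\circ\rangle$. Each shift of $w$ meets at most one event, so

$$EG_m(w,\ell)\le\Gamma-\big(\ell-\ell_\nu\operatorname{cor}(w,v)-o(\ell_\nu)\big)EX_m(w,\ell).$$

The hypothesis and (F5) give $EX_m(w,\ell)\ge c\sqrt K$, and (ii) follows. ∎

The vectors $v_\nu$ and $h$ are nondecreasing functions of the same vector $\mathbf a$. By the rearrangement inequality, their best relative shift is zero. Thus

$$\operatorname{cor}(v_\nu,h)\to\cos\angle(a,b_\nu). \tag{5}$$

**Proof of Theorem 4.2(b).** Tap $0$ of $v$ vanishes, so $w^\circ=\lambda^{-1}e_0+\sqrt{1-\lambda^{-2}}\,v$ is a unit filter. Proposition 3.1, (3), (F6) and Lemma D.1(i) give

$$\mathcal G^{\rm ECDL}(w^\circ)=EG_m\Big(v,\frac{\lambda_K-1/\lambda}{\sqrt{1-\lambda^{-2}}}\Big)+o(\sqrt K)\ge\Gamma-o(\sqrt K). \tag{6}$$

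Since $\lambda>1$, Proposition 3.1 also applies to a maximizer $w$. Lemma D.1(ii), with $\ell=\lambda_K-t(w)$, gives

$$\lambda\le t(w)+\sqrt{\lambda^2-1}\,\operatorname{cor}(w,v)+o(1).$$

The correlation is therefore positive. For suitable $j$ and $s$, the vector $u=\lambda^{-1}e_j+\sqrt{1-\lambda^{-2}}\,T_sv$ satisfies $\langle w,u\rangle\ge1-o(1)$. Since $\|v\|_\infty\to0$, we have $\|u\|_2\to1$, and so $\|w-u\|_2\to0$. Equation (2) follows from (5). ∎

The function $G_y$ is nonincreasing in the penalty. Hence (6) also shows that both optimal gains are at least $c\sqrt K$ whenever $\lambda<\lambda_*$.

**Proof of Theorem 4.2(a).** For $\lambda=1$, apply Theorem 4.1. Let $\lambda<1$, and put $Q=E\|m\|_1\log(1/\mu)$, which has order $\sqrt K\log K$. The impulse filter, with code $\log(1/\mu)$ on each occupied bin, gives

$$\mathcal G^{\rm ECDL}(e_0)\ge(1-\lambda-o(1))Q. \tag{7}$$

Suppose $t(w_K)\to t_0<1$ along a subsequence. Choose $\zeta\in(\lambda,1)$ with $\lambda/\zeta>t_0$. Splitting $F_y$ into the fractions $1-\zeta$ and $\zeta$ yields

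$$G_y(w_K,\lambda_K)\le(1-\zeta)U+\zeta G_y(w_K,\lambda_K/\zeta).$$

The last term has expectation $O(\sqrt K)$ by Proposition 3.1. Also $EU=(1+o(1))Q$, by $y\log y\le y(y-1)$ and (F2). This contradicts (7). ∎

## E Other penalties

**Proof of Theorem 4.3.** For $1\le\lambda<\lambda_*$, the optimal gains are at least $c\sqrt K$, so Theorem 4.1 applies. Two cases remain. Write $w=w_K$ and $\varepsilon=\operatorname{err}(w,h)$.

*Case 1: $0\le\lambda<1$.* Inequality (7) also holds at $\lambda=0$, so both optimal gains are at least $c\sqrt K\log K$.

Suppose $\sum_jw_j\ge\gamma\sqrt K$ along a subsequence. For any $x\ge0$, the average entry $z$ of $w*x$ then satisfies $\|x\|_1\le CN\mu z$. By (F4), $\max_s\langle T_sw,y\rangle\le C$ except with probability $O(1/K)$. When this bound holds, Jensen's inequality and (F1) give

$$F_y(w*x)\le N\sup_{z\ge0}\big(C\mu z-B(z)\big)=O(\sqrt K).$$

By (F3), both gains are $O(\sqrt K)$, a contradiction. Hence $\limsup\sum_jw_j/\sqrt K\le0$.

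Put $\bar a=\int_0^1a/\|a\|\in(0,1]$. If $\varepsilon<1$, some vector $w-\sqrt{1-\varepsilon^2}\,T_sh$ has norm $\varepsilon$ and at most $2K$ nonzero entries. Summing its entries gives $\bar a\sqrt{1-\varepsilon^2}\le\sqrt2\,\varepsilon+o(1)$. Thus $\liminf\varepsilon\ge\bar a/2$.

*Case 2: $\lambda\ge\lambda_*$.* In the binomial case, pass to a subsequence on which $M$ is constant or diverges. Let $\beta_k$ be the largest Euclidean norm of a possible count vector with at most $k$ spikes. Each $\beta_k$ is eventually independent of $K$.

Let $k$ be the least integer with $\beta_k^2+A^2>\lambda^2$. Then $k\ge2$ and $\beta_k\le\beta_{k-1}+1\le2\lambda$. Let $\mathbf d=B'(\mathbf a)-\mu\mathbf 1$ be the mean excess of one event. We have $\|\mathbf d\|_2\to A$, and we put $\hat{\mathbf d}=\mathbf d/\|\mathbf d\|_2$.

We first show that the optimal gains are at least $cK^{1-k/2}$. Place a count vector $n$ attaining $\beta_k$ on the first $k$ taps, and let $w^\circ=(n+\mathbf d)/\|n+\mathbf d\|_2$. Fix a small $\delta>0$. Consider shifts $s$ spaced $k$ apart within $\delta K$ of one onset.

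The pattern $n$ occurs at each such shift independently, with probability at least $c\mu^k$ by (F2). Since $K\mu^k=O(1)$, it occurs at one of them with probability at least $cK\mu^k$. At that shift, outside a negligible event,

$$\langle T_sw^\circ,y-\mu\mathbf 1\rangle\ge\frac{\beta_k^2+A^2-C\delta-o(1)}{\sqrt{\beta_k^2+A^2}}>\lambda_K+c.$$

Here we used (F4) for $\hat{\mathbf d}$ and the Lipschitz property of $a$. As $B(z)\le\mu(z+z^2)$ for $|z|\le1$, the code $e_s$ gains at least $c-\mu$. This proves the lower bound on the optimal gains.

Now suppose that, along a subsequence,

$$\sigma_k(w)+A\operatorname{cor}(w,\hat{\mathbf d})\le\lambda-2\gamma$$

for some $\gamma>0$. Work on the event of Lemma B.2, where $\|(m-\mu\mathbf 1)1_I\|_2=o(1)$. Using $B(z)\ge\mu z$ outside $I$, every code satisfies

$$F_y(w*x)\le\sum_{i\in I}U_i+(\lambda_K-\gamma)\|x\|_1.$$

Since $G_y\ge0$, this gives $\gamma X_y\le\sum_IU_i$, and so $G_y+\lambda_KX_y\le C\log K\sum_Iy_i$. By Lemma B.2 and (F3), both gains are $o(K^{1-k/2})$, a contradiction. Therefore

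$$\lambda\le\sigma_k(w)+A\operatorname{cor}(w,\hat{\mathbf d})+o(1).$$

Put $c_0=\cos\angle(a,e^a-1)<1$. As in (5), $\operatorname{cor}(h,\hat{\mathbf d})\to c_0$. Decomposing $w$ as in Case 1 gives

$$\sigma_k(w)\le2\lambda\varepsilon+o(1),\qquad\operatorname{cor}(w,\hat{\mathbf d})\le c_0+\varepsilon+o(1).$$

Both bounds are trivial if $\varepsilon=1$. Since $A\le\lambda$, we conclude that $\liminf\varepsilon\ge(1-c_0)/3$. Take $c_a=\min\{\bar a/2,(1-c_0)/3\}$. ∎

**Proof of Corollary 4.4.** By Theorems 4.2(a) and 4.3, limiting penalties outside $(1,\lambda_*)$ give an error bounded below independently of $r$. Inside this interval, put $\ell=r\nu\|b_\nu\|$ and $S(\nu)=\sin\angle(a,b_\nu)$. Then (2) equals

$$\frac{1+\ell^2S(\nu)^2}{1+\ell^2}.$$

The range of $a$ is an interval, and $e^{\alpha z}+\nu\alpha z=e^z$ cannot hold on an interval for any $\alpha$. So $S(\nu)>0$ for all $\nu>0$. Also $S$ is continuous, and $S(\nu)\to\sin\angle(a,e^a-1)>0$ as $\nu\to\infty$. A vanishing error therefore requires $\ell\to\infty$ and $\nu\to0$.

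In that case $b_\nu=a-\nu ae^{-a}+O(\nu^2)$, so $S(\nu)\sim\kappa\ell/r$. Here $\kappa>0$ because $ae^{-a}$ is not proportional to $a$. The squared error is asymptotic to $\ell^{-2}+\kappa^2\ell^2/r^2$. Its minimum is $2\kappa/r$, attained at $\ell^2=r/\kappa$, which is admissible for large $r$. ∎

## F Proof of Theorem 4.5

**Part (a).** Suppose the error tends to zero along a subsequence. We may assume that $\lambda_K\to\lambda$ and $\mu\sqrt K\to r\ge0$. Theorem 4.3 excludes $r>0$.

Let $r=0$ and $w=w_K$. A vanishing error implies $\|w\|_\infty\to0$ and $\sum_jw_j\ge c\sqrt K$. Applying (F4) to $|w|$, we get, outside a negligible event,

$$\max_s\langle T_s|w|,y\rangle\le C\mu\sqrt K+o(1)=o(1). \tag{8}$$

If $\lambda>0$, then (8) and $B(z)\ge\mu z$ force the zero code, so the gain of $w$ is negligible. Compare a unit filter with $k>\lambda^2$ equal positive taps. It gains a constant whenever $k$ specified consecutive bins each hold one spike. Its expected gain is thus at least $c\mu^k\ge cK^{-k}$, a contradiction.

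If $\lambda=0$, let $\mathcal O$ be the set of occupied bins. Under (8), every $\theta=w*x$ with $x\ge0$ satisfies $\sum_{\mathcal O}|\theta_i|\le\|x\|_1$ and

$$\sum_{i\notin\mathcal O}B(\theta_i)\ge\mu\sum_{i\notin\mathcal O}\theta_i\ge\mu(c\sqrt K-1)\|x\|_1\ge\mu\|x\|_1.$$

It follows that

$$G_y(w,\lambda_K)\le\sum_{i\in\mathcal O}\max_z\big(y_iz-B(z)-(\lambda_K+\mu)|z|\big)=G_y(e_0,\lambda_K+\mu).$$

Each maximizing $z$ exceeds $1$, because $B'(1)+\lambda_K+\mu<1$. By (F6), the right side is at most $G_y(e_0,\lambda_K)-\mu|\mathcal O|$. Since $\mu E|\mathcal O|\ge c/K$ is not negligible, $e_0$ has a larger gain than $w$, a contradiction.

**Parts (b) and (c).** Fix $\nu>0$ and take $\lambda_K=\ell_\nu$. In (c), choose $\nu$ small enough that $v_\nu$ satisfies the cap for large $K$.

We claim that there is a sequence $\delta_K\to0$ such that, for each allowed filter, outside a negligible event,

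$$\max_s\langle T_sw,y-m\rangle\le\delta_K\mu\sqrt K.$$

For (b), use (F4) with $\epsilon=1$ and $z=(\mu\sqrt K)^{1/2}\to\infty$. The bound $CN\mu^{z/2}$ is negligible, because either $\mu\le K^{-1/4}$ or $z\ge K^{1/8}$.

For (c), take $\delta_K=(\log K/(K\mu))^{1/4}$. Apply (F2) with Chernoff parameter $c\delta_K\sqrt K$, whose product with any tap is bounded. The failure probability is at most $N\exp(-c'\delta_K^2K\mu)$, which is negligible.

Using the noiseless optimal code shows that $EG_y\ge EG_m$ for any fixed filter and penalty. A maximizer $w$ therefore satisfies

$$\Gamma-o(K\mu)\le EG_m(v_\nu,\ell_\nu)\le\mathcal G^{\rm ECDL}(w)\le EG_m\big(w,(1-o(1))\ell_\nu\big)+o(1).$$

Lemma D.1(ii) gives $\operatorname{cor}(w,v_\nu)\to1$. By (5), every sequence of maximizers has limiting error $\sin\angle(a,b_\nu)$. This tends to zero with $\nu$, so a sequence $\nu_K$ that decreases to zero slowly enough completes the proof. ∎
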